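# How large is the maximal element of a good submatrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goreinov, Oseledets, Savostyanov, Tyrtyshnikov and Zamarashkin proved that a nonsingular maximum-volume $r\times r$ submatrix contains an element within a factor $2r^2+r$, in modulus, of the largest element of the matrix. We show that the exact factor is $r^2$. More generally, take a $p\times p$ submatrix, $p\ge r$, for which the sum of squared moduli of the $r\times r$ minors is nonzero and maximal. For matrices of any rank the factor is then at most
$$\max\left\{\frac{pr}{p-r+1},\ \sqrt{\frac{p(2p-r)}{p-r+1}}\right\},$$
and this value is best possible for complex matrices. It equals $2r-1$ for $p=2r-1$. We also obtain exact constants for approximate local maxima and, when $p=r$, for minors of every order $k\le r$ in place of elements.

## 1 Introduction

A submatrix of large volume (modulus of the determinant) is the usual basis for cross approximation of a large matrix [2]. It can also be used to estimate the Chebyshev norm $|A|=\max_{ij}|a_{ij}|$: one inspects the submatrix and ignores all other elements. How much can be lost in this way?

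Two estimates were given in [1, Theorems 1 and 2]. Let $M$ be a nonsingular $r\times r$ submatrix of $A$. If $\operatorname{rank}A=r$ and $M$ is dominant, which means that no exchange of a single row or a single column increases its volume, then $|M|\ge|A|/r^2$. If the rank is arbitrary and $M$ has maximum volume, then
$$|M|\ge |A|/(2r^2+r).\tag{1}$$

Later work has mostly concerned approximation errors and singular values, see [3, 6, 7, 8]. We have not seen an explicit improvement of (1), but two estimates follow easily from that literature. Both concern a $p\times p$ submatrix of maximal *projective volume*, the product of the $r$ leading singular values.

First, one of $p+1$ rows or columns can always be deleted so that the squared projective volume drops by a factor of at most $(p+1)/(p-r+1)$, see [3] and [4, Lemma 1]. Using this twice, together with interlacing, one can replace the factor in (1) by $p(p+1)/(p-r+1)$. This is $r^2+r$ for $p=r$, and it is never less than $4r-2$. Second, if the rank is exactly $r$, the coefficient bound of Mikhalev and Oseledets [5, Theorem 4.2] and the Cauchy–Schwarz inequality give the factor $pr/(p-r+1)$. The use of larger submatrices to search for maximal elements was proposed in [5].

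In this paper we find the exact factor with no assumption on the rank. We measure a $p\times p$ submatrix by the Euclidean norm of the vector of its $r\times r$ minors. This is the volume if $p=r$, and the projective volume if $\operatorname{rank}A=r$. For a submatrix where this quantity is nonzero and maximal, Theorem 2 gives in particular
$$|M|\ge\frac{p-r+1}{pr}\,|A|,\qquad r\le p\le \frac{r(r+1)}2.\tag{2}$$
Thus $2r^2+r$ in (1) can be replaced by $r^2$. The factor falls to $2r-1$ for $p=2r-1$, and below $r+2$ for $p=r(r+1)/2$. For much larger $p$ a second extremal matrix takes over, and the factor grows again. Theorem 1 extends the case $p=r$ from elements to minors. Exchange inequalities between minors of equal order were studied in [9], whereas here two different orders are compared.

### 1.1 Notation

Matrices are real or complex. We write $\|A\|_F$ for the Frobenius norm and $|A|_k$ for the largest modulus of a $k\times k$ minor, so that $|A|_1=|A|$. For numbers $x_i$ and an index set $J$, put $x_J=\prod_{i\in J}x_i$ and $x(J)=\sum_{i\in J}x_i$. Sums over $i\ne j$ run over ordered pairs, and $x_+=\max\{x,0\}$. Throughout, $1\le r\le p$, $\rho\ge1$, and
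$$\ell=p-r,\qquad R=\frac{pr}{\ell+1},\qquad\text{so that}\quad R-1=\frac{(r-1)(p+1)}{\ell+1}.$$

### 1.2 Definitions and basic lemmas

**Definition 1.** The *$r$-volume* $\mathcal V(B)$ of a matrix $B$ is the square root of the sum of squared moduli of its $r\times r$ minors.

By the Cauchy–Binet formula, $\mathcal V(B)^2$ is the $r$-th elementary symmetric function of the squared singular values. In particular, it is unitarily invariant.

**Definition 2.** A $p\times p$ submatrix $M$ of $A$ is *$\rho$-locally maximal* if $\mathcal V(M)>0$ and $\mathcal V(M')\le\rho\,\mathcal V(M)$ for every submatrix $M'$ obtained by exchanging at most one row and at most one column.

A row and a column may be exchanged simultaneously, as in [6, 7]. A submatrix of maximal nonzero $r$-volume is $1$-locally maximal.

**Definition 3.** For $1\le k\le r$, let
$$\gamma(r,k)=\max_X\ \det(XX^*)/|X|_k^2,$$
where $X$ runs over the $k\times r$ matrices of rank $k$ over the field in question.

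The ratio depends only on the row space of $X$, so the maximum is attained. Its numerator is the sum of squared moduli of the $k\times k$ minors. Hence $\gamma(r,k)\le\binom rk$ and $\gamma(r,1)=r$.

**Lemma 1.** *If $P$ has $r$ columns and $Q$ has $r$ rows, then $|PQ|_k\le\gamma(r,k)\,|P|_k\,|Q|_k$.*

**Proof.** A $k\times k$ submatrix of $PQ$ has the form $XY$, where $X$ consists of $k$ rows of $P$ and $Y$ of $k$ columns of $Q$. By Cauchy–Binet and Cauchy–Schwarz, $|\det XY|^2\le\det(XX^*)\det(Y^*Y)$. Now apply Definition 3. $\square$

As in [1], an element $b$ outside the rows and columns of a $p\times p$ submatrix $M$ is studied through the bordered matrix
$$\hat A=\begin{bmatrix}M&c\\ d^T&b\end{bmatrix}.\tag{3}$$
Write $\mathcal V(\hat A)^2=W_0+W_1+W_2$. Here $W_0=\mathcal V(M)^2$, the term $W_1$ collects the minors that use exactly one of the last row and the last column, and $W_2$ collects those that use both. The next lemma is a variant of a standard counting argument, cf. [5, Lemma 4.1].

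**Lemma 2.** *Let $\hat A^{ij}$ be $\hat A$ without row $i$ and column $j$. Then*
$$\sum_{i,j=1}^p\mathcal V(\hat A^{ij})^2=\ell^2W_0+\ell(\ell+1)W_1+(\ell+1)^2W_2.$$

**Proof.** A minor avoids $\ell+1$ of the first $p$ rows if it uses the last row, and $\ell$ of them otherwise. The same holds for columns. $\square$

## 2 Volume of a bordered matrix

The main step is to show that a large corner element forces a large $r$-volume, whatever $c$ and $d$ are.

**Lemma 3.** *In (3), let $r<p$, $M\ne0$ and $\beta=|b|/\|M\|_F$. If $(r,p)=(3,4)$, assume also that $\beta\ge1$. Then*
$$\mathcal V(\hat A)^2\ge\min\{(1+\beta)^2,\ 1+R\beta^2\}\ \mathcal V(M)^2.$$

The extra assumption for $(3,4)$ will hold automatically where the lemma is used.

**Proof.** Normalize $\|M\|_F=1$. By continuity and unitary invariance we may take
$$M=\operatorname{diag}(\sigma_1,\dots,\sigma_p),\qquad\sigma_1\ge\dots\ge\sigma_p>0,\qquad b=\beta>0.$$
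Put $\lambda_i=\sigma_i^2$, so that $\sum\lambda_i=1$, and let $\Delta=\min\{2b,(R-1)b^2\}$. We have to prove that
$$G:=\mathcal V(\hat A)^2-\mathcal V(M)^2\ge(b^2+\Delta)\,\mathcal V(M)^2.\tag{4}$$

*Step 1: expansion in minors.* Below, $J$ and $S$ denote subsets of $\{1,\dots,p\}$ with $r-1$ and $r$ elements, respectively. Then $\mathcal V(M)^2=\sum_S\lambda_S$. The squared moduli of minors that make up $G$ include
$$\lambda_J\Big|b-\sum_{i\in J}\frac{c_id_i}{\sigma_i}\Big|^2,\qquad \lambda_S\frac{|c_i|^2}{\lambda_i},\qquad\lambda_S\frac{|d_i|^2}{\lambda_i},\qquad\lambda_S\frac{|c_i|^2|d_j|^2}{\lambda_i\lambda_j},$$
where $i,j\in S$ and $i\ne j$. The last of these comes from rows $S\setminus j$ and columns $S\setminus i$ together with the border. Put $z_i=\operatorname{Re}(c_id_i)/\sigma_i$ and $w_i=|z_i|/\sigma_i$. The inequality $x^2+y^2\ge2xy$ gives
$$G\ge\sum_J\lambda_J\,(b-z(J))^2+\sum_S\lambda_S\Big(2w(S)+\sum_{i\ne j\in S}w_iw_j\Big).\tag{5}$$
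For $r=1$ we have $\Delta=0$ and $\mathcal V(M)=1$, so (4) follows.

*Step 2: the case $r=2$.* Put $\sigma=\sigma_1$, $\tau^2=1-\sigma^2$, $y_i=\sigma_i|z_i|$ and $Y=\sum y_i$. Then (5) gives
$$G\ge b^2+Y^2-2\sum_i y_i\,(b\sigma_i-1+\lambda_i)\ge b^2-(b\sigma-\tau^2)_+^2=:\Phi(b).$$
Let $\xi=(p\sigma^2-1)/(p-1)\ge0$ and $b_0=2/(R-1)=2(p-1)/(p+1)$. We have $2\mathcal V(M)^2=1-\sum\lambda_i^2\le1-\sigma^4-\tau^4/(p-1)$, and a direct calculation shows that
$$R\,\mathcal V(M)^2\le1-\xi^2,\qquad \sigma-\tau^2/b_0=\xi-(1-\sigma)^2/2\le\xi.$$
For $b\le b_0$ it follows that $b\sigma-\tau^2\le b\xi$. Hence $\Phi(b)\ge Rb^2\mathcal V(M)^2$, which is (4).

For $b\ge b_0$ we need $\Phi(b)/(b^2+2b)\ge\mathcal V(M)^2$. This has just been proved at $b=b_0$. The continuous function on the left equals $b/(b+2)$ for $b\sigma\le\tau^2$, and equals
$$\tau^2\Big(1-\frac{2(1-\sigma)}{b+2}-\frac{\tau^2}{b^2+2b}\Big)$$
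otherwise. It therefore increases with $b$, and (4) follows.

*Step 3: reduction to one set $S$.* From now on $r\ge3$. We distribute the first sum in (5) over the sets $S$. Call an index $i$ *large* if $\sigma_i>(p+1)/(2p)$. For $j\notin J$ and $\nu=\min J$, define
$$\omega(J,j)=\begin{cases}1+\dfrac{\lambda(J)}{(\ell+1)\lambda_j}&\text{if $\nu$ is not large},\\[3mm]\dfrac1{1-\lambda_\nu}\Big(1+\dfrac{\lambda(J\setminus\nu)}{(\ell+1)\lambda_j}\Big)&\text{if $\nu$ is large}.\end{cases}$$
All these weights are at least $1$. There are $\ell+1$ indices outside $J$, so $\sum_{j\notin J}\lambda_j\,\omega(J,j)=1$ in both cases. The right-hand side of (5) is therefore $\sum_S\lambda_SE_S$, where
$$E_S=\sum_{j\in S}\omega(S\setminus j,j)\,(s+z_j)^2+\sum_{i\ne j\in S}w_iw_j+2w(S),\qquad s=b-z(S).$$
It suffices to prove $E_S\ge b^2+\Delta$ for each $S$.

Using only $\omega\ge1$ and $w_i\ge|z_i|$, we get
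$$E_S\ge\sum_{j\in S}(s+z_j)^2+\sum_{i\ne j\in S}z_iz_j+2z(S)=b^2+(r-1)s^2+2(b-s).$$
This settles the case $s\le0$, so assume $s>0$.

We need one auxiliary estimate. If $T\subseteq S$ has $h$ elements, $\lambda(T)\le f$ and $y=z(T)$, then
$$\sum_{j\in T}\Big(1+\frac{\lambda(T\setminus j)}{(\ell+1)\lambda_j}\Big)(s+z_j)^2+f\sum_{i\ne j\in T}w_iw_j\ \ge\ \frac{\ell+h}{\ell+1}\,(hs^2+2sy)+y^2.\tag{6}$$
To see this, let all sums run over $T$. We have $\sum(s+z_j)^2=hs^2+2sy+\sum z_j^2$. Pairing the terms $(i,j)$ and $(j,i)$ gives
$$\sum_{i\ne j}\frac{\lambda_i}{\lambda_j}(s+z_j)^2\ge\sum_{i\ne j}(s+z_i)(s+z_j)=(h-1)(hs^2+2sy)+\sum_{i\ne j}z_iz_j.$$
Finally, $f\ge2\sigma_i\sigma_j$ implies $fw_iw_j+z_iz_j/(\ell+1)\ge z_iz_j$. Together these three relations prove (6).

*Step 4: $S$ has no large index.* Apply (6) with $T=S$, $f=1$ and $y=b-s$. With $\alpha=s/b>0$ we obtain
$$E_S-b^2\ge(R-1)b^2g(\alpha)+2b\,\frac{2p}{p+1}\,|1-\alpha|,\qquad g(\alpha)=\frac{(p-1)\alpha^2+2\alpha}{p+1}.$$
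The function $g$ is convex and is positive for $\alpha>0$. Also $g(1)=1$ and $g'(1)=2p/(p+1)$. Hence
$$E_S-b^2\ge\Delta\,\big(g(\alpha)+g'(1)|1-\alpha|\big)\ge\Delta.$$

*Step 5: the index $\nu=\min S$ is large.* Put $\sigma=\sigma_\nu$, $\tau^2=1-\sigma^2$, $T=S\setminus\nu$ and $y=z(T)$. Let $\kappa=(p-1)/(\ell+1)$ and $K=(r-1)\kappa$, and note that $1\le\kappa\le r-1$. Estimate (6) with $f=\tau^2$ yields
$$E_S\ge(s+z_\nu)^2+\frac{Ks^2+2\kappa sy+y^2}{\tau^2}+2|z_\nu||y|+\frac{2(|z_\nu|+|y|)}{\sigma}.$$
Recall that $b=s+z_\nu+y$. We claim that for some real $s'$,
$$E_S\ge b^2+\frac{Ks'^2}{\tau^2}+\frac{2|b-s'|}{\sigma}.\tag{7}$$
If $y\ge0$, take $s'=s$ and use $(s+z_\nu)^2+2sy+y^2+2|z_\nu|y\ge b^2$. If $y<0$, take $s'=s+y/(r-1)$. In that case
$$s+z_\nu>b,\qquad Ks^2+2\kappa sy+y^2\ge Ks'^2,\qquad|b-s'|\le|z_\nu|+|y|,$$
so (7) holds again.

Let $\chi=(3p+1)/(4p+4)$. Then $Kb^2\ge\chi\Delta$. For $p\ge5$ this follows from $K=(R-1)\frac{p-1}{p+1}\ge(R-1)\chi$. The only other case is $(r,p)=(3,4)$, where $K=3$ and $b\ge1$. With $\alpha=s'/b$, inequality (7) now gives
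$$E_S-b^2\ge\Delta\Big(\frac{\chi\alpha^2}{\tau^2}+\frac{1-\alpha}\sigma\Big)\ge\Delta\Big(\frac1\sigma-\frac{\tau^2}{4\chi\sigma^2}\Big)=\Delta+\Delta\,\frac{1-\sigma}{\sigma}\Big(1-\frac{1+1/\sigma}{4\chi}\Big).$$
Since $\nu$ is large, $1+1/\sigma<4\chi$. The last term is therefore nonnegative, and (4) is proved. $\square$

## 3 Maximal element of a good submatrix

### 3.1 Theoretical estimates

We begin with $p=r$, where minors of all orders can be treated at once. The idea of bounding the inverse of a bordered matrix through its cofactors comes from [2].

**Theorem 1.** *Let $M$ be a nonsingular $r\times r$ submatrix of $A$, and let $1\le k\le r$. Suppose that no exchange of at most $k$ rows and at most $k$ columns increases $|\det M|$ by a factor greater than $\rho$. Then*
$$|M|_k\ge\frac{|A|_k}{\rho\,\gamma(r,k)^2}.$$
*In particular, a $\rho$-locally maximal $r\times r$ submatrix satisfies $|M|\ge|A|/(\rho r^2)$.*

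**Proof.** We first show that every matrix
$$\hat A=\begin{bmatrix}M&C\\ D&B\end{bmatrix}$$
with an $r\times r$ block $M$ and a $k\times k$ block $B$ satisfies
$$|\det M|\,|\det B|\le\gamma(r,k)^2\,|M|_k\,|\hat A|_r.\tag{8}$$
By continuity we may assume that $M$ and $\hat A$ are nonsingular and that $Y=M^{-1}C$ has rank $k$. Let $Z=B-DY$ be the Schur complement. The leading $r\times r$ block of $\hat A^{-1}$ is $N=M^{-1}+YZ^{-1}DM^{-1}$, so
$$NMY=Y+YZ^{-1}DY=YZ^{-1}B.$$
Two applications of Lemma 1 give
$$|Y|_k\,\frac{|\det B|}{|\det Z|}=|NMY|_k\le\gamma(r,k)^2\,|N|_k\,|M|_k\,|Y|_k.$$
By Jacobi's identity, each $k\times k$ minor of $\hat A^{-1}$ is, up to sign, an $r\times r$ minor of $\hat A$ divided by $\det\hat A=\det M\det Z$. Thus $|N|_k\le|\hat A|_r/|\det M\det Z|$, and (8) follows.

Now let $B$ be any $k\times k$ submatrix of $A$. Form $\hat A$ by listing the rows and columns of $M$ and then those of $B$, with repetitions if they overlap. An $r\times r$ minor of $\hat A$ with a repeated row or column vanishes. Any other arises from $M$ by an exchange covered by the hypothesis. Hence $|\hat A|_r\le\rho|\det M|$, and (8) proves the theorem. $\square$

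For real matrices and $r$ divisible by $3$ we have $\gamma(r,2)=r^2/3$, so the factor for $2\times2$ minors is $\rho r^4/9$. This follows from a standard reduction of Carathéodory type. Let $x_i$ be the columns of $X$, and minimize $\sum t_i$ subject to $t_i\ge0$ and $\sum t_ix_ix_i^T=XX^T$. A basic optimal solution has at most three nonzero weights, and their sum is at most $r$. Cauchy–Binet then gives $\det XX^T\le(r^2/3)|X|_2^2$. Equality holds when each of $(1,0)^T$, $(0,1)^T$, $(1,1)^T$ is taken $r/3$ times.

We turn to submatrices of arbitrary size. Put
$$C_1=\frac{p\,(\rho p-\ell)}{\ell+1},\qquad C_2=\sqrt{\frac{p\,(\rho^2p^2-\ell^2)}{r\,(\ell+1)}}.$$

**Theorem 2.** *If $M$ is a $\rho$-locally maximal $p\times p$ submatrix of a matrix $A$ of any rank, then*
$$|M|\ge|A|/\max\{C_1,C_2\}.$$
*For $p\le r(r+1)/2$ the maximum equals $C_1$.*

**Proof.** Since $\rho\ge1$ and $R\ge r$,
$$\frac{C_1^2}{C_2^2}=R\,\frac{\rho p-\ell}{\rho p+\ell}\ge\frac{r^2}{2p-r},$$
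which gives the last assertion. For $p=r$ we have $C_1=\rho r^2$, and Theorem 1 applies. So let $\ell\ge1$. Elements of $M$ itself satisfy the bound because $C_1\ge1$. Two kinds of elements remain.

*Elements outside the rows and columns of $M$.* Let $b$ be such an element, and consider (3). Multiply the last row and the last column by $t=\sqrt{(\ell+1)/\ell}$, and call the result $\hat A_t$. By Lemma 2 and local maximality,
$$\mathcal V(\hat A_t)^2=W_0+t^2W_1+t^4W_2\le\theta^2\,\mathcal V(M)^2,\qquad\theta=\rho p/\ell.$$
The corner of $\hat A_t$ is $t^2b$. Put $\beta=t^2|b|/\|M\|_F$. As $\|M\|_F\le p|M|$, we have
$$|b|\le\frac{p\,\ell\,\beta}{\ell+1}\,|M|.\tag{9}$$
If $\beta\le\theta-1$, then (9) gives $|b|\le C_1|M|$. Suppose that $\beta>\theta-1$. For $(r,p)=(3,4)$ this implies $\beta>3$, so Lemma 3 applies to $\hat A_t$ in all cases. Since $(1+\beta)^2>\theta^2$, the lemma forces $1+R\beta^2\le\theta^2$. Now (9) gives $|b|\le C_2|M|$.

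*Elements in the rows or columns of $M$, but outside $M$.* By transposition it suffices to consider a submatrix $[M\ \ c]$ of $A$. Write $\mathcal V([M\ \ c])^2=W_0+W$. Delete each column of $M$ in turn and count as in Lemma 2. This gives
$$\ell W_0+(\ell+1)W\le p\rho^2W_0.\tag{10}$$
Let $MM^*=Q\operatorname{diag}(\lambda_i)Q^*$ with $Q$ unitary, and put $g=Q^*c$ and $F=\|M\|_F^2$. Denote by $e_h^{(i)}$ the $h$-th elementary symmetric function of the $p-1$ numbers $\lambda_j$, $j\ne i$. Passing to the diagonal form of $M$, we find $W=\sum_i|g_i|^2e^{(i)}_{r-1}$.

Newton's inequalities imply $e_r\le\frac{n-r+1}{rn}e_1e_{r-1}$ for $n\ge r$ nonnegative numbers. With $u=\ell/(r(p-1))\in(0,1]$, it follows that
$$W_0=\lambda_ie^{(i)}_{r-1}+e^{(i)}_r\le\mu_i\,e^{(i)}_{r-1},\qquad\mu_i=(1-u)\lambda_i+uF>0.$$
By (10), $\sum_i|g_i|^2/\mu_i\le W/W_0\le(\rho^2p-\ell)/(\ell+1)$. Moreover,
$$\sum_i|Q_{ji}|^2\mu_i=(1-u)(MM^*)_{jj}+uF\le\big((1-u)p+up^2\big)|M|^2=\frac{p^2}{r}|M|^2.$$
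Applying Cauchy–Schwarz to $c_j=\sum_iQ_{ji}g_i$, we obtain
$$|c_j|^2\le\frac{p^2(\rho^2p-\ell)}{r(\ell+1)}\,|M|^2\le C_2^2\,|M|^2.\qquad\square$$

Setting $\rho=1$ gives (2) and the formula in the abstract.

### 3.2 Extremal matrices

In the examples below, the permitted exchanges reach every submatrix of the given size. So the constants cannot be lowered by assuming global maximality.

**Theorem 3.** *The constant in Theorem 1 is best possible for all $r,k,\rho$ over either field. The constant in Theorem 2 is best possible for all $r,p,\rho$ over the complex field. Over the real field it is best possible if $C_1\ge C_2$ and either $r$ is odd or $p$ is even, and also if $C_2\ge C_1$ and a Hadamard matrix of order $p$ exists.*

**Proof.** *The constant $\rho\,\gamma(r,k)^2$.* Take a maximizer $X$ in Definition 3, and multiply it on the left by the inverse of its maximum-volume $k\times k$ submatrix. Now $X$ contains the identity matrix, $|X|_k=1$ and $\det XX^*=\gamma(r,k)$. Every smaller nonzero minor of $X$ can be completed by columns of the identity to a $k\times k$ minor of the same modulus. So all minors of $X$ have modulus at most $1$. For $\varepsilon>0$ put
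$$M=X^*X+\varepsilon I,\qquad U=\begin{bmatrix}I\\ \rho^{1/(2k)}X\end{bmatrix},\qquad A=UMU^*.$$
Then $|U|_r\le\sqrt\rho$, and hence $|A|_r\le\rho\det M$. As $\varepsilon\to0$ we have $|M|_k\to1$, while the trailing $k\times k$ minor $\rho\det(XMX^*)$ of $A$ tends to $\rho\,\gamma(r,k)^2$.

*The constant $C_1$.* Let $Q$ consist of the first $r$ columns of the unitary Fourier matrix of order $p$. Its columns are orthonormal, its first column has all entries $p^{-1/2}$, and every row has squared norm $r/p$. Put
$$x=\Big(\sqrt{\tfrac{\rho p-\ell}{\ell+1}},0,\dots,0\Big),\qquad U=\begin{bmatrix}Q\\ x\end{bmatrix},\qquad A=U\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)\,U^*.$$
Replacing a row $q$ of $Q$ by $x$ changes the Gram determinant from $1$ to
$$\det(I-q^*q+x^*x)=(1+\|x\|_2^2)\Big(1-\frac rp\Big)+\frac{\|x\|_2^2}{p}=\rho.$$
By Cauchy–Binet, the squared $r$-volume of a submatrix of $A$ is $\varepsilon^{2r-2}$ times the product of the two corresponding Gram determinants. The leading $p\times p$ block $M$ is therefore $\rho$-locally maximal. The corner element equals $C_1/p$, and $|M|\to1/p$ as $\varepsilon\to0$.

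For odd $r$, a real $Q$ with the same properties consists of the constant column and $(r-1)/2$ cosine–sine pairs. For even $r$ and even $p$, take the constant column, the alternating column and $(r-2)/2$ such pairs.

*The constant $C_2$.* Let $M$ be a Fourier or Hadamard matrix of order $p$ with unimodular entries, so that $MM^*=pI$. Put $A=\operatorname{diag}(M,C_2)$. Exchanging only a row or only a column inserts zeros and does not increase the $r$-volume.

After deletion of any row and any column of $M$, the Gram matrix of the remaining rows is $pI-hh^*$ with $\|h\|_2^2=p-1$. So all $p^2$ simultaneous exchanges give the same $r$-volume $v$. Here $W_1=0$ and $W_2/W_0=C_2^2\,r/(p(\ell+1))$. Lemma 2 then gives $p^2v^2=\rho^2p^2W_0$. Thus $M$ is $\rho$-locally maximal, and $|A|\ge C_2|M|$. $\square$

The example for $C_1$ has rank $r$. So for complex matrices and $p\le r(r+1)/2$, a rank higher than $r$ costs nothing in the worst case. This range cannot be enlarged much. For $\rho=1$, the inequality $C_2>C_1$ is equivalent to $(2p-r)(p-r+1)>pr^2$, which holds whenever $r\ge2$ and $p\ge r(r+1)/2+r-1$.

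### 3.3 Search in low-rank matrices

For a general matrix, checking Definition 2 requires access to every element. Simultaneous exchanges cannot be omitted from the definition, as $\operatorname{diag}(M,b)$ with a large $b$ shows.

The situation is simpler if $A=UV^T$ is given by full-rank factors with $r$ columns. Choose $p$ rows in each factor so that their Gram determinant is nonzero and no single exchange increases it by a factor greater than $\rho$. The exchange algorithm of [4] does this without forming $A$. By Cauchy–Binet, the corresponding submatrix of $A$ is $\rho$-locally maximal. For $p=2r-1$, Theorem 2 shows that one of its fewer than $4r^2$ elements has modulus at least
$$\frac{|A|}{(2\rho-1)(2r-1)}.$$

## 4 Conclusion and future work

The exact factor in estimate (1) is $r^2$, and its counterpart for $k\times k$ minors is $\gamma(r,k)^2$. For $p\times p$ submatrices of maximal $r$-volume we have determined the factor for all $p\ge r$ in the complex case, and the same bound holds for real matrices. About twice as many rows and columns suffice to make it linear in $r$, whatever the rank of the matrix.

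We have not determined the real constants in the cases left out of Theorem 3, and we have no closed formula for $\gamma(r,k)$ in general. It would also be of interest to extend Theorem 2 to minors and to cross approximation of tensors.
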